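# 1 Cross Validation with Kernel Mean Matching Weights Is Inconsistent

Claude

*Autonomous unpublished manuscript*

Given a training sample reweighted by kernel mean matching (KMM), we ask whether weighted cross validation still estimates the test risk, as it does with the true importance weights. For the Gaussian kernel it does not. KMM keeps whole patches of the training sample and discards everything between them, so the held-out points that carry weight lie exactly where the learner has data. In kernel least squares regression with a rough target, the cross validation score of the selected model tends to the Bayes risk, while its predictions tend to zero on most of the test distribution. Another model on the same parameter grid is consistent. This happens in every dimension, with equal sample sizes, and even without any shift. Reweighting each fold separately fails in the same way if the density ratio exceeds the weight bound on a set of positive probability, or if the test sample grows slowly.

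## 1.1 Introduction

Under covariate shift, training and test inputs come from different distributions $\mathrm P_{\rm tr}$ and $\mathrm P_{\rm te}$, and ordinary cross validation estimates the wrong risk. Multiplying each held-out loss by the ratio $\beta=d\mathrm P_{\rm te}/d\mathrm P_{\rm tr}$ gives an almost unbiased estimate for any learning algorithm [Sugiyama et al., 2007]. As $\beta$ is rarely known, Gretton et al. [2009, Section 1.4.2] propose two ways to use KMM weights in its place.

1. *Reweight first.* Compute one weight for each training point, and then split the weighted sample into folds.
2. *Partition first.* Split the sample, and then run KMM separately on every training part and every validation part. They call this transductive cross validation.

Do these procedures work? The existing theory suggests so. KMM risk estimates converge uniformly over losses of bounded norm in a reproducing kernel Hilbert space (RKHS) [Gretton et al., 2009]. They also converge for a fixed loss outside the RKHS [Yu and Szepesvári, 2012], a result motivated by the ranking of classifiers. Lam et al. [2020] improve the rates with a control variate, and note that KMM weights are often sparse. Kouw et al. [2019] study weighted cross validation itself, and address its variance.

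These results do not cover a learner whose resolution increases with the sample size, as it does when cross validation chooses the kernel size. We show that in this setting the score has a bias that does not vanish. In our main result, Theorem 1.8, the selected model reports an excess risk tending to zero, while its true excess risk is asymptotically at least

$$\int\Big(1-\frac{\beta}{B}\Big)f^2\,d\mathrm P_{\rm te}. \tag{1.1}$$

Here $f$ is the regression function and $B$ is the upper bound on the weights. For large $B$, this is almost the excess risk of predicting zero everywhere. To our knowledge, no such failure has been shown before.

**Assumption 1.1** *Inputs lie in $\mathbb R^d$. The law of $y$ given $x$ is common to training and test data, is supported on $[-1,1]$, and has constant variance $v\ge0$. Its mean $f:\mathbb R^d\to[-1,1]$ is Hölder continuous with exponent $t\in(0,1)$.*

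This assumption holds throughout. We call $f$ *rough* if, in addition, its oscillation on every cube of side $h\le1$ is at least $ch^t$. An example is a small multiple of $\sum_{j\ge0}2^{-jt}\operatorname{dist}(2^jx_1,\mathbb Z)$. Roughness is used only to determine which model is selected.

Section 1.2 defines the two procedures. In Section 1.3 we show that the weights form patches. Section 1.4 derives the consequences for cross validation, and Section 1.5 gives examples. Longer proofs are collected in Section 1.7.

## 1.2 Cross Validation on a Reweighted Sample

We observe $n$ iid training pairs $(x_i,y_i)$ and, independently, $m$ iid test inputs $z_j$. Limits of random quantities are in probability as $n\to\infty$, and "whp" means with probability tending to one. Constants $c,C>0$ do not depend on $n$.

### 1.2.1 The weights and the learning algorithm

Let $\mathcal H_\sigma$ be the RKHS of $k_\sigma(x,x')=\exp(-|x-x'|^2/2\sigma^2)$. The matching kernel has a fixed size, which we take as the unit of length. Write $\mathcal H=\mathcal H_1$, with feature map $\Phi$, and $\mu(\mathrm P)=\int\Phi\,d\mathrm P$.

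Fix $B>1$, and let $0\le\epsilon=O(n^{-1/2})$, the order recommended by Gretton et al. [2009]. The KMM weights on an index set $S$ minimize $\|w\|$, where

$$w=\frac1{|S|}\sum_{i\in S}b_i\Phi(x_i)-\frac1m\sum_{j=1}^m\Phi(z_j),\qquad b_i\in[0,B],\quad|\bar b-1|\le\epsilon, \tag{1.2}$$

and $\bar b$ is the mean weight. For the whole training sample, we denote the solution by $\hat\beta$ and the minimum by $L$.

The learner is weighted penalized least squares. Given $\theta=(\sigma,\lambda)$, it solves

$$\underset{\varphi\in\mathcal H_\sigma}{\text{minimize}}\ \sum_ib_i(y_i-\varphi(x_i))^2+\lambda\|\varphi\|^2 \tag{1.3}$$

and clips the result to $[-1,1]$. Both $\sigma$ and $\lambda$ range over the powers of two in $[1/n,n]$. We write $\hat f_\theta$ for the fit to the whole sample with weights $\hat\beta$. The test risk is $R(\varphi)=v+\int(\varphi-f)^2d\mathrm P_{\rm te}$, so the Bayes risk is $v$.

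The solution of (1.3) satisfies $\varphi=\lambda^{-1}\sum_ib_i(y_i-\varphi(x_i))k_\sigma(\cdot,x_i)$, and its objective value is at most $Bn$. By Cauchy–Schwarz,

$$\|\varphi\|^2\le Bn^2,\qquad|\varphi(x)|\le Bn^2\max_{i:\,b_i>0}k_\sigma(x,x_i). \tag{1.4}$$

### 1.2.2 The two procedures

Fix $K\ge2$, and assign each index independently and uniformly to one of the folds $S_1,\dots,S_K$. Let $\hat f_{\theta,j}$ be the fit to the complement of $S_j$ with training weights $b^{(j)}$. For validation weights $c_i$, the score is

$$\mathrm{CV}(\theta)=\frac{\sum_j\sum_{i\in S_j}c_i\big(y_i-\hat f_{\theta,j}(x_i)\big)^2}{\sum_ic_i}.$$

When we reweight first, $b_i^{(j)}=c_i=\hat\beta_i$. When we partition first, $b^{(j)}$ solves (1.2) on the complement of $S_j$, and $(c_i)_{i\in S_j}$ solves it on $S_j$. In both cases $\hat\theta$ is any minimizer of the score, and the output is $\hat f_{\hat\theta}$.

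## 1.3 The Geometry of the Weights

### 1.3.1 The threshold form

The Karush–Kuhn–Tucker conditions for (1.2) provide a number $\rho$ such that, with $g=w-\rho$,

$$b_i=B\ \text{ if }g(x_i)<0,\qquad b_i=0\ \text{ if }g(x_i)>0,\qquad\rho(\bar b-1)\le0. \tag{1.5}$$

For large $n$ we have $|\rho|\le\|w\|\le3$, since the weights can be neither all $0$ nor all $B$. This is the connection to the single class SVM [Schölkopf et al., 2001] observed by Gretton et al. [2009, Section 1.5], who infer that about a fraction $1/B$ of the points is retained.

Discarding points does not in itself bias cross validation. If each point independently received weight $B$ with probability $\beta(x_i)/B$, and weight zero otherwise, the weighted observations would remain iid and the usual argument would apply. What matters is where the retained points lie.

### 1.3.2 Patches and holes

**Assumption 1.2** *The ratio satisfies $\beta\le B$, and $m/n$ stays between two positive constants. The input distributions are of one of the following types.*

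| $\mathrm P_{\rm tr}$ and $\mathrm P_{\rm te}$ | exponent $\kappa$ |
|---|---|
| nondegenerate Gaussians | $0$ |
| densities bounded above and below on a common convex polytope | $1/(2d)$ |
| densities bounded above and below on a common convex body | $1/(d+1)$ |

A single extreme test point limits how well the means can be matched.

**Lemma 1.3** *Under Assumption 1.2, whp $L\ge\exp(-n^\kappa\log^7n)$.*

The proof uses a polynomial that is nonnegative at every training point, a classical device for limiting positive quadrature rules [Wilson, 1970].

Next, a function $g$ that is not too small cannot change sign too often. Polyanskiy and Wu [2020] use this principle to count the atoms of a mixture likelihood estimator. We need a version that produces large regions free of zeros.

Let $Q=[-\log n,\log n]^d$, which whp contains the training inputs. The *$h$-cells* are the cubes of the grid $h\mathbb Z^d$ that meet $Q$. A cell is *full* if $g<0$ on the concentric closed cube of side $3h$, *empty* if $g>0$ there, and *mixed* otherwise.

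**Lemma 1.4** *Let $g=w-\rho$ with $w\in\mathcal H$ and $\|w\|,|\rho|\le3$. Suppose $|g|\ge e^{-\ell}$ at some point of $Q$, where $\ell\ge0$. For $1/n\le h\le1$, the mixed $h$-cells have total volume at most $(1+\ell)h\log^Cn$.*

From now on, cells are classified by the function $g$ of the whole sample. Let $A_n$ be the union of the full cells (the patches), and $V_n$ the union of the empty cells (the holes). Training points in $A_n$ have weight $B$, and those within distance $h$ of $V_n$ have weight zero.

Let $\mathrm P_n$ be the empirical training distribution. For deterministic $h\le1$ with $nh^d\ge n^c$,

$$\mathbf E\sum_{\text{cells }J}|\mathrm P_n(J)-\mathrm P_{\rm tr}(J)|\le\sqrt{\#\text{cells}/n}\to0. \tag{1.6}$$

The mean weight tends to one and $\mathrm P_{\rm tr}$ has a bounded density. Hence, whenever the volume of the mixed cells tends to zero,

$$\mathrm P_{\rm tr}(A_n)\to1/B,\qquad\mathrm P_{\rm tr}(V_n)\to1-1/B. \tag{1.7}$$

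**Theorem 1.5** *Under Assumption 1.2, let $h=n^{-a}$ with $\kappa<a<1/d$. The volume of the mixed cells tends to zero, and for every bounded measurable $\psi$,*

$$\int_{V_n}\psi\,d\mathrm P_{\rm te}\to\int\Big(1-\frac\beta B\Big)\psi\,d\mathrm P_{\rm te}.$$

The holes are therefore polynomially wider than the spacing $n^{-1/d}$ of the sample. For Gaussian inputs they are wider than every negative power of $n$.

## 1.4 Risk Estimates

We first check that there is a good model to select, even if the weight bound is slightly too small.

**Proposition 1.6** *Fix $\mathrm P_{\rm tr}$, $B$, $f$ and $\eta>0$. There is $\delta>0$ with the following property. If $\mathrm P_{\rm te}$ is within total variation distance $\delta$ of a distribution $\mathrm P'\le B\mathrm P_{\rm tr}$, and $m\to\infty$, then whp $\min_\theta R(\hat f_\theta)\le v+\eta$.*

### 1.4.1 What the score measures

Define the weighted held-out excess error and the disagreement between the weights by

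$$\mathcal E(\theta)=\frac1n\sum_j\sum_{i\in S_j}c_i(\hat f_{\theta,j}-f)^2(x_i),$$

$$\Delta=\frac1n\sum_i|c_i-\hat\beta_i|+\max_j\frac1n\sum_{i\notin S_j}|b_i^{(j)}-\hat\beta_i|.$$

**Lemma 1.7** *Let $\mathrm P_{\rm tr}$ be of one of the types in Assumption 1.2, with an arbitrary independent test sample. The following hold for either procedure.*

1. *Whp $\mathcal E(\hat\theta)\le3\min_\theta\mathcal E(\theta)+C(\log n)/n$. For any possibly random grid points $\theta_n$ with $\mathcal E(\theta_n)\to0$, we have $\mathrm{CV}(\theta_n)\to v$.*
2. *For a deterministic grid value $\sigma\in[n^{-1/d},1]$, whp*
$$\mathcal E(\sigma,1)\le C(\sigma^{2t}+\Delta)+\frac{\log^Cn}{n\sigma^d}.$$
3. *Let $f$ be rough and $N=\lceil(\log n)^{2/(1-t)}\rceil$. Let $h$ be deterministic, with $Nh\to0$ and $nh^d\ge n^c$. If $\Delta$ and the volume of the mixed $h$-cells tend to zero, then whp $\mathcal E(\theta)\ge ch^{2t}$ for all $\theta$ with $\sigma\ge Nh$.*

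Thus, when $\Delta$ is small, the score favours narrow kernels, as it would for a sample without holes. By (1.4), a narrow kernel predicts nearly zero in the holes.

### 1.4.2 Reweighting first

**Theorem 1.8** *Reweight first, under Assumption 1.2, and let $\Gamma$ be the quantity (1.1).*

1. *If $\theta_n=(\sigma_n,1)$ with $\sigma_n\asymp n^{-a}$ and $\kappa<a<1/d$, then*
$$\mathrm{CV}(\theta_n)\to v,\qquad R(\hat f_{\theta_n})\ge v+\Gamma-o_P(1).$$
2. *If $f$ is rough and $\kappa<1/(d+2t)$, then*
$$\mathrm{CV}(\hat\theta)\to v,\qquad R(\hat f_{\hat\theta})\ge v+\Gamma-o_P(1),\qquad\min_\theta R(\hat f_\theta)\to v.$$

*The lower bounds also hold for each of the $K$ fold predictors.*

**Proof:** Consider a fit with $\sigma=O(n^{-a})$, where $\kappa<a<1/d$. Apply Theorem 1.5 with cells of side $n^{-a'}$, where $\kappa<a'<a$. By (1.4) the fit tends to zero uniformly on $V_n$. Its excess risk is therefore at least $\int_{V_n}f^2d\mathrm P_{\rm te}-o(1)=\Gamma-o_P(1)$. Since $\Delta=0$, parts 1 and 2 of Lemma 1.7 complete the first claim.

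For the second, use the same two parts with $\sigma\asymp n^{-1/(d+2t)}$. They give $\mathcal E(\hat\theta)\le n^{-2t/(d+2t)}\log^Cn$ whp, and hence $\mathrm{CV}(\hat\theta)\to v$. Choose $\kappa<a<a''<1/(d+2t)$ and $h=n^{-a''}$. Then $\mathcal E(\hat\theta)=o_P(h^{2t})$, so part 3 forces $\hat\sigma<Nh\le n^{-a}$ whp. The preceding paragraph now applies. The last assertion is Proposition 1.6 with $\mathrm P'=\mathrm P_{\rm te}$. ∎

There is no conflict with Corollary 1.9 of Gretton et al. [2009]. That bound requires the losses to lie in a fixed ball of the matching RKHS, which these losses do not.

### 1.4.3 Partitioning first

Running KMM separately on a validation fold can help only if its patches differ from those of the training part. When the target cannot be matched exactly in the limit, they coincide.

**Theorem 1.9** *Let $f$ be rough, and let $\mathrm P_{\rm tr}$ be of one of the types in Assumption 1.2. Suppose that either*

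- *$m\asymp n$ and the inequality $\mathrm P_{\rm te}\le B\mathrm P_{\rm tr}$ fails, or*
- *the test sample is held fixed as $n\to\infty$.*

*Then, for both procedures, there are random sets $V_n$ such that*

$$\mathrm{CV}(\hat\theta)\to v,\qquad\mathrm P_{\rm tr}(V_n)\to1-\frac1B,\qquad\sup_{V_n}|\hat f_{\hat\theta}|\to0. \tag{1.8}$$

It follows that a valid weight bound and two growing samples are not enough to make transductive cross validation consistent.

**Corollary 1.10** *Let $f$ and $\mathrm P_{\rm tr}$ be as above, and let $\beta\le B$. There is a sequence $m=m(n)\to\infty$ along which partitioning first satisfies (1.8), although $\min_\theta R(\hat f_\theta)\to v$.*

**Proof:** For fixed $m$, apply Theorem 1.9 conditionally on the test sample and integrate. A diagonal argument gives $m(n)$, and Proposition 1.6 applies along it. ∎

### 1.4.4 Penalizing the validation weights

A quadratic penalty is known to make such weights converge to the ratio [Kanamori et al., 2012, Hirshberg and Wager, 2021]. We record the consequence because it locates the fault: the score can be repaired without changing any candidate model.

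**Proposition 1.11** *Let $\beta\le B$. Partition first, but compute the validation weights with the objective $\|w\|^2+\eta_n|S|^{-1}\sum_{i\in S}b_i^2$, where $\eta_n\to0$ and $\eta_n\min(n,m)\to\infty$. Then*

$$\max_\theta\Big|\mathrm{CV}(\theta)-\frac1K\sum_jR(\hat f_{\theta,j})\Big|\to0.$$

## 1.5 Examples

We take $m=n$, a rough $f$, and $B=1000$, the bound used in the experiments of Gretton et al. [2009].

**The toy input distributions.** Their first experiment has $\mathrm P_{\rm tr}=\mathcal N(0.5,0.5^2)$ and $\mathrm P_{\rm te}=\mathcal N(0,0.3^2)$, so $\sup\beta=\frac53e^{25/32}<3.7$. With these inputs, reweighting first selects a model whose excess risk is asymptotically at least 99.6% of that of the zero predictor.

**No shift.** Let both distributions be uniform on $[0,1]^d$ with $d\ge2$. Then $1/(2d)<1/(d+2t)$ for every $t<1$, and the corresponding figure is 99.9%.

**A shift in the mean.** Let $\mathrm P_{\rm tr}=\mathcal N(0,I)$ and $\mathrm P_{\rm te}=\mathcal N(u,I)$ with $0<|u|\le1$. The ratio is unbounded, so Theorem 1.9 applies. By the Neyman–Pearson lemma, a set of training probability $0.001$ has test probability below $0.02$. Both procedures therefore select a predictor that vanishes asymptotically on 98% of the test distribution. For small $|u|$, Proposition 1.6 shows that a nearly optimal model was available.

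## 1.6 Conclusion

KMM weights balance every fixed function, but they do so by alternating patches with holes. A validation sample carrying the same weights cannot see the holes. It can then select a nearly useless model and report the Bayes risk for it.

Our results concern exact solutions of the KMM program with a fixed matching kernel. They do not cover early stopping of the solver, or the heuristic of giving the matching kernel the same size as the learner's. We also leave open whether partitioning first is consistent when $\beta\le B$ and $m\asymp n$ hold together. In that regime the patches may vary between folds.

## 1.7 Proofs

The functions $\sigma^{-|\alpha|}x^\alpha e^{-|x|^2/2\sigma^2}/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H_\sigma$. This space is dense in $L^1(\mathrm P)$ and $L^2(\mathrm P)$ for every distribution $\mathrm P$ [Steinwart and Christmann, 2008, Chapter 4]. In particular, $\mu$ is injective.

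By Cauchy–Schwarz, each $w\in\mathcal H_\sigma$ is entire, with $|w(x+\mathrm iy)|\le\|w\|e^{|y|^2/\sigma^2}$. Consider a real ball of radius $r$, and let $p$ be the Taylor polynomial of degree $D$ at its centre. Cauchy's estimates on discs of radius $2r$ give, on that ball,

$$|w-p|\le\|w\|e^{4r^2/\sigma^2}2^{-D}. \tag{1.9}$$

We need two further results.

**Theorem 1.12 (Wongkew, 1993)** *Let $p\ne0$ be a polynomial of degree at most $D$ on $\mathbb R^d$. The points of a cube of side $s$ within distance $h$ of $\{p=0\}$ have volume at most $C_dDhs^{d-1}$.*

**Theorem 1.13 (Levin, 1980, Chapter I, Theorem 11)** *Let $F$ be holomorphic on $|\zeta|\le2er$, with $F(0)=1$ and $|F|\le M$, and let $0<\eta\le3e/2$. On $|\zeta|\le r$, outside discs whose radii sum to at most $4\eta r$,*

$$\log|F|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log M.$$

Let $g=w-\rho$ with $w\in\mathcal H$ and $\|w\|,|\rho|\le3$. Suppose $|g(x_0)|\ge e^{-\ell}$ for some $x_0\in[-r,r]^d$, where $r\ge1$ and $\ell\ge0$. Apply Theorem 1.13, with radius $2\sqrt d\,r$, to $g/g(x_0)$ on each line through $x_0$. Here $\log M\le\ell+Cr^2$. Integration in polar coordinates gives, for $\eta\le1/2$,

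$$\operatorname{vol}\big\{x\in[-r,r]^d:|g(x)|\le\eta^{C(\ell+r^2)}\big\}\le C\eta r^d. \tag{1.10}$$

Finally, suppose $\mathrm P'=\beta'\mathrm P_{\rm tr}$ is a distribution with $\beta'\le B$. The vector $(\beta'(x_i))$ has mean $1+O_P(n^{-1/2})$. Move it towards $0$ or towards $(B,\dots,B)$ until its mean is one. These *adjusted true weights* are feasible, and their feature mean is within $O_P(n^{-1/2})$ of $\mu(\mathrm P')$. Consequently,

$$L\le\|\mu(\mathrm P')-\mu(\mathrm P_{\rm te})\|+O_P(n^{-1/2}+m^{-1/2}). \tag{1.11}$$

**Proof of Lemma 1.3.** We first find a unit vector $e$ for which the two largest test values $u_1>u_2$ of $u(x)=\langle e,x\rangle$ satisfy, whp,

$$u_1-u_2\ge n^{-2\kappa}/\log^2n. \tag{1.12}$$

For a Gaussian any direction works, because the gap multiplied by $\sqrt{\log m}$ has an exponential limit law.

For a convex body, let $\nu(s)$ be the volume of the cap of depth $s$ in direction $e$. We can choose $e$ so that $\nu(s)\le Cs^{1/(2\kappa)}$. For a polytope, take a direction exposing a vertex. In general, take the direction of a point farthest from the origin, and compare with a spherical cap.

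Shrinking a cap towards a top point shows that $\nu((1-\delta)s)\ge(1-\delta)^d\nu(s)$. Let $s_1<s_2$ be the two smallest test depths. Given $s_2$, the top point has law $\mathrm P_{\rm te}$ conditioned on the cap of depth $s_2$. Hence $\Pr\{s_1>(1-\delta)s_2\}\le C\delta$. A union bound gives $\Pr\{s_2<(\delta/n)^{2\kappa}\}\le C\delta$. Taking $\delta=1/\log n$ and using $2\kappa\le1$ proves (1.12).

Put $r=\sqrt d\log n$. Whp all inputs have norm at most $r$. Whp also $|u(x_i)-u_1|\ge n^{-2}$ for all $i$, since $u(x_i)$ has a bounded density. Let $T$ be the Chebyshev polynomial of degree $D=\lceil n^\kappa\log^5n\rceil$, and define

$$F(x)=\big((u(x)-u_1)^2-n^{-4}\big)\,T\Big(1+\frac{u(x)-u_2}r\Big)^2e^{-|x|^2/2}.$$

Then $F\ge0$ at every training point. At every test point except the top one, $|T|\le1$ and $F\le4r^2$. At the top point, (1.12) and the bound $T(1+s)\ge\frac12(1+\sqrt{2s})^D$ give $T\ge\exp(\log^3n)$. The test mean of $F$ is therefore at most

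$$4r^2-m^{-1}n^{-4}\exp(2\log^3n-r^2/2)\le-1.$$

It follows that $\langle w,F\rangle\ge1$ for all nonnegative weights.

The polynomial factor of $F$ has degree $2D+2$ in $u$, and its coefficients have absolute sum at most $r^2C^D$. Since $\|u^je^{-|x|^2/2}\|=\sqrt{j!}$, we obtain $\|F\|\le\exp(CD\log D)$. The claim follows from $L\ge1/\|F\|$. ∎

**Proof of Lemma 1.4.** Use (1.10) with $r=2\log n$ and $\eta=1/n$, and call the resulting level $3\tau$. We may take $C\ge1$, so that $3\tau<e^{-\ell}$. By (1.9) there is a polynomial $p$ of degree $D\le C(\ell+r^2)\log n$ with $|g-p|\le\tau$ on $2Q$. Neither $p-2\tau$ nor $p+2\tau$ is the zero polynomial, since $|p|>2\tau$ somewhere.

Suppose a tripled cell meets neither zero set. Then $p>2\tau$, $p<-2\tau$ or $|p|<2\tau$ throughout it. Accordingly the cell is empty, full, or contained in $\{|g|\le3\tau\}$. By Theorem 1.12 and (1.10), the mixed cells have volume at most $CDhr^{d-1}+Cr^d/n$. ∎

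**Proof of Theorem 1.5.** Whp both samples lie in $Q$. By (1.5),

$$L^2=\frac1n\sum_i\hat\beta_ig(x_i)-\frac1m\sum_jg(z_j)+\rho(\bar b-1)\le3\max_Q|g|.$$

Lemmas 1.3 and 1.4 now bound the mixed volume by $n^{\kappa-a}\log^Cn\to0$.

Each $\varphi\in\mathcal H$ is bounded and Lipschitz. Using (1.6), and then (1.11) with $\mathrm P'=\mathrm P_{\rm te}$,

$$B\int_{A_n}\varphi\,d\mathrm P_{\rm tr}=\frac1n\sum_i\hat\beta_i\varphi(x_i)+o_P(1)\to\int\varphi\beta\,d\mathrm P_{\rm tr}.$$

As $|B\mathbf 1_{A_n}-\beta|\le B$, the convergence of the left side extends by density to all $\varphi\in L^1(\mathrm P_{\rm tr})$. Take $\varphi=\psi\beta$, and use $\mathrm P_{\rm te}(A_n\cup V_n)\to1$. ∎

**Proof of Proposition 1.6.** Let $R'$ be the risk under $\mathrm P'$, and let $\gamma>0$. Choose $\varphi_0\in\mathcal H$ with $B\int(\varphi_0-f)^2d\mathrm P_{\rm tr}\le\gamma$. Then choose $\lambda_0\in(0,1]$ with $\lambda_0\|\varphi_0\|^2\le\gamma$. Take $\sigma=1$ and a grid value $\lambda\in[\lambda_0n/2,\lambda_0n]$. The unclipped fit and $\varphi_0$ lie in a fixed ball of $\mathcal H$. We claim that for small $\delta$, uniformly over this ball,

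$$\Big|\frac1n\sum_i\hat\beta_i(y_i-\varphi(x_i))^2-R'(\varphi)\Big|\le4\gamma+o_P(1).$$

The ball is uniformly bounded and equicontinuous, and all weights are at most $B$. Applying Arzelà–Ascoli on a large compact set reduces the claim to finitely many $\varphi$, independent of $\mathrm P'$, at a cost $\gamma+o_P(1)$.

For each of these, replace the loss by its conditional mean $v+(\varphi-f)^2$. This costs $o_P(1)$, because the weights do not depend on the labels. Next replace that function by an element of $\mathcal H$ within $\gamma/B$ in $L^1(\mathrm P_{\rm tr})$, at a cost $2\gamma+o_P(1)$. By (1.11), the remaining error is at most a fixed norm times $4\delta+o_P(1)$. This proves the claim.

Comparison with $\varphi_0$ in (1.3) bounds the $R'$-risk of the fit by $v+10\gamma+o_P(1)$. Clipping does not increase it, and passing to $\mathrm P_{\rm te}$ adds at most $4\delta$. Take $\gamma$ and $\delta$ small. ∎

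**Proof of Lemma 1.7.** Write $\xi_i=y_i-f(x_i)$.

*Part 1.* Expand the numerator of the score. For the cross term of fold $j$, condition on all inputs, the folds, and the labels outside $S_j$, and apply Hoeffding's inequality. A union bound over folds and grid points shows that whp, for all $\theta$,

$$\Big|\bar c\,\mathrm{CV}(\theta)-\frac1n\sum_ic_i\xi_i^2-\mathcal E(\theta)\Big|\le C\sqrt{\frac{\mathcal E(\theta)\log n}n}\le\frac{\mathcal E(\theta)}2+\frac{C\log n}n.$$

Here $\bar c=n^{-1}\sum_ic_i\to1$ and $n^{-1}\sum_ic_i\xi_i^2\to v$, and neither depends on $\theta$. Both claims follow.

*Part 2.* Let $\mathcal F$ consist of the clipped elements of $\mathcal H_\sigma$ of norm at most $n^2$. By (1.9), on each cube of side $\sigma$ they are within $1/(4n)$ of clipped polynomials of degree $C\log n$, which are bounded by $2n^2$ before clipping. Thus $\mathcal F$ has a $1/n$-net in the supremum norm on $Q$ whose log-cardinality is at most $H=\sigma^{-d}\log^Cn$.

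Condition on all inputs. This fixes $\hat\beta$ and leaves the labels and fold assignments independent. For $\varphi\in\mathcal F$, put $e(\varphi)=n^{-1}\sum_i\hat\beta_i(\varphi-f)^2(x_i)$, and consider

$$X(\varphi)=\frac1n\sum_{i\notin S_j}\hat\beta_i\big[(y_i-\varphi(x_i))^2-\xi_i^2\big],\qquad Y(\varphi)=\frac1n\sum_{i\in S_j}\hat\beta_i(\varphi-f)^2(x_i).$$

Their means are $(1-1/K)e(\varphi)$ and $e(\varphi)/K$. Each is an average of independent terms bounded by $4B$, whose second moments are at most $16B$ times their means. Apply Bernstein's inequality on the net. Whp, uniformly on $\mathcal F$, each of $X$ and $Y$ differs from its mean by at most half that mean plus $CH/n$.

Let $f_\sigma$ be the convolution of $f\mathbf 1_{2Q}$ with the $\mathcal N(0,\sigma^2I)$ density. Then $|f_\sigma|\le1$, and $|f_\sigma-f|\le C\sigma^t$ on $Q$. Young's inequality gives $\|f_\sigma\|^2\le C\sigma^{-d}\log^dn$, so $f_\sigma\in\mathcal F$.

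Compare the fit with $f_\sigma$ in (1.3), clip it, and replace $b^{(j)}$ by $\hat\beta$. This yields

$$X(\hat f_{\theta,j})\le X(f_\sigma)+\|f_\sigma\|^2/n+8\Delta.$$

Hence $e(\hat f_{\theta,j})$, and then $Y(\hat f_{\theta,j})$, is at most $C(\sigma^{2t}+\Delta+H/n)$. Sum over $j$, and replace $\hat\beta_i$ by $c_i$ at a cost $4\Delta$.

*Part 3.* Choose a bounded convex set $U$ with $\mathrm P_{\rm tr}(U)\ge1-1/(2B)$ on which the training density is bounded below. By (1.7), whp the full cells inside $U$ have total volume at least $c$.

By roughness and Hölder continuity, each cell contains two deterministic subcubes of side $ch$ such that every value of $f$ on one exceeds every value on the other by at least $\omega=c'h^t$. By a Chernoff bound, whp each such subcube in $U$ contains at least $cnh^d$ points of fold 1.

Fix any $\theta$ with $\sigma\ge Nh$, and group the cells into blocks of side $Nh$. By (1.4) and (1.9), on each block the unclipped predictor for fold 1 is within $1/n$ of a polynomial $p$ of degree $C\log n$. Let $I$ be the range of $f$ on the block, and let $\psi$ be $p$ clipped to $I$. Then on the block

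$$|\hat f_{\theta,1}-f|\ge|\psi-f|-1/n.$$

Divide $I$ by at most $CN^t$ levels, including its endpoints, with spacing at most $\omega/2$. If $p$ is not constant, Theorem 1.12 shows that each level set of $p$ meets at most a fraction $C(\log n)/N$ of the block's cells. Thus $\psi$ oscillates by at most $\omega/2$ on all but a fraction $CN^{t-1}\log n=o(1)$ of the cells. This is also true if $p$ is constant.

On each such cell, $|\psi-f|\ge\omega/4$ throughout one of the two subcubes. Since $1/n=o(\omega)$, at least $cn$ points of fold 1 have both $\hat\beta_i=B$ and error at least $\omega/8$. Their validation weights sum to at least $(cB-\Delta)n$. This gives $\mathcal E(\theta)\ge ch^{2t}$, on an event that does not depend on $\theta$. ∎

**Proof of Theorem 1.9.** Let $\mathrm P^\circ$ be $\mathrm P_{\rm te}$ in the first case, and the empirical test distribution in the second. In both cases $\mathrm P^\circ\le B\mathrm P_{\rm tr}$ fails.

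Minimize $\|\mu(b\mathrm P_{\rm tr})-\mu(\mathrm P^\circ)\|$ over functions $0\le b\le B$ of mean one. A minimizer $b_*$ exists by weak compactness. Its residual $w_*$ is nonzero, because $\mu$ is injective. Since $w_*$ is analytic and vanishes at infinity, it is nonconstant and has null level sets. The function $b_*$ also minimizes $\int bw_*\,d\mathrm P_{\rm tr}$ over the same set. Therefore $b_*=B\mathbf 1\{g_*<0\}$, where $g_*=w_*-\rho_*$ and $|\rho_*|\le\|w_*\|\le2$.

Let $S$ be a fold, the complement of a fold, or the whole sample, with solution $(b,w,\rho)$. Put $b_i^*=b_*(x_i)$. By (1.5), $(b_i-b_i^*)g(x_i)\le0$, whereas $(b_i-b_i^*)g_*(x_i)\ge0$. Hence

$$\frac1{|S|}\sum_{i\in S}|b_i-b_i^*|\,|g_*(x_i)|\le\frac1{|S|}\sum_{i\in S}(b_i-b_i^*)(g_*-g)(x_i)=-\|w-w_*\|^2+O_P(n^{-1/2}). \tag{1.13}$$

The last step uses two facts. Inserting $b^*$ in (1.2) gives $w_*+O_P(n^{-1/2})$, and both weight vectors have mean $1+O_P(n^{-1/2})$.

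Apply (1.10) to $g_*$ with $r=(\log n)^{1/4}$ and $\eta=\exp(-c\sqrt{\log n})$, for a small $c$. Since $\mathrm P_{\rm tr}$ has a bounded density and Gaussian or lighter tails,

$$\mathrm P_{\rm tr}\{|g_*|\le n^{-1/4}\}\le\exp(-c'\sqrt{\log n}).$$

Split the indices according to whether $|g_*(x_i)|\le n^{-1/4}$. Use Markov's inequality on the first group and (1.13) on the second. All the KMM solutions are then close to $b^*$ in mean absolute distance, and whp

$$\Delta\le\delta_n:=\exp(-c''\sqrt{\log n}).$$

Parts 1 and 2 of Lemma 1.7, with $\sigma\asymp n^{-1/(d+2t)}$, now give $\mathcal E(\hat\theta)\le C\delta_n$ whp and $\mathrm{CV}(\hat\theta)\to v$.

By (1.13), $w\to w_*$. Fix two points at which $w_*$ takes different values. Whp $|g|\ge c$ at one of them, so Lemma 1.4 applies with bounded $\ell$. Put $h=\delta_n^{1/(4t)}$, which is smaller than every negative power of $\log n$. Since $\delta_n=o(h^{2t})$, part 3 of Lemma 1.7 gives $\hat\sigma<Nh$ whp.

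Let $V_n$ be the union of the empty $\sqrt h$-cells. Lemma 1.4 and (1.7) give $\mathrm P_{\rm tr}(V_n)\to1-1/B$. Finally, by (1.4), whp

$$\sup_{V_n}|\hat f_{\hat\theta}|\le Bn^2\exp\big(-1/(2N^2h)\big)\to0.$$

∎

**Proof of Proposition 1.11.** On a validation fold $S$, compare the minimizer $b$ with the adjusted true weights. This gives $\|w\|\to0$ and

$$|S|^{-1}\sum_{i\in S}b_i^2\le\int\beta^2d\mathrm P_{\rm tr}+o_P(1).$$

Approximating $\beta$ in $L^1(\mathrm P_{\rm tr})$ by elements of $\mathcal H$, and using $\|w\|\to0$, gives $|S|^{-1}\sum_ib_i\beta(x_i)\to\int\beta^2d\mathrm P_{\rm tr}$. Hence $|S|^{-1}\sum_i(b_i-\beta(x_i))^2\to0$.

Losses are bounded, so we may replace $c_i$ by $\beta(x_i)$ uniformly in $\theta$. Given the folds, $\hat f_{\theta,j}$ is independent of the observations in $S_j$. Hoeffding's inequality and a union bound over the grid complete the proof. ∎

## References

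A. Gretton, A. Smola, J. Huang, M. Schmittfull, K. Borgwardt, and B. Schölkopf. Covariate shift by kernel mean matching. In *Dataset Shift in Machine Learning*. MIT Press, 2009. Numbering follows the stand-alone chapter.

D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 49, 2021.

T. Kanamori, T. Suzuki, and M. Sugiyama. Statistical analysis of kernel-based least-squares density-ratio estimation. *Machine Learning*, 86, 2012.

W. M. Kouw, J. H. Krijthe, and M. Loog. Robust importance-weighted cross-validation under sample selection bias. arXiv:1710.06514, 2019.

H. Lam, F. Li, and S. Prusty. Robust importance weighting for covariate shift. In *AISTATS*, 2020. arXiv:1910.06324.

B. Ya. Levin. *Distribution of Zeros of Entire Functions*. American Mathematical Society, revised edition, 1980.

Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

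B. Schölkopf, J. Platt, J. Shawe-Taylor, A. J. Smola, and R. C. Williamson. Estimating the support of a high-dimensional distribution. *Neural Computation*, 13:1443–1471, 2001.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

M. Sugiyama, M. Krauledat, and K.-R. Müller. Covariate shift adaptation by importance weighted cross validation. *Journal of Machine Learning Research*, 8:985–1005, 2007.

M. W. Wilson. Necessary and sufficient conditions for equidistant quadrature formula. *SIAM Journal on Numerical Analysis*, 7, 1970.

R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics*, 159:177–184, 1993.

Y. Yu and C. Szepesvári. Analysis of kernel mean matching under covariate shift. In *ICML*, 2012. arXiv:1206.4650.
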